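# On the computational hardness of mixture models with parametric decreasing weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric process and its negative binomial and Poisson extensions have been proposed as a way to improve the convergence of posterior samplers on data with many components. Assuming NP ≠ RP, we prove a limit to such improvements that applies to every algorithm. The data are $n$ independent draws from a worst-case univariate mixture of at most $n^\gamma$ widely separated normal components, for any fixed $\gamma>0$. For these three weight structures and a sufficiently vague conjugate base measure, the posterior partition cannot be sampled in polynomial time. When the kernel variance is known, the posterior mean number of clusters cannot be approximated within some constant factor, although on the same data the Dirichlet process posterior concentrates on the true partition. For known variance and a fixed normal base measure, sampling is hard for every finite-dimensional family of weights that contains polynomially separated weights and meets mild regularity conditions. So is approximating the log marginal likelihood within $n^{1-\gamma}$. The main tool is a bin packing construction that works inside any polynomially separated set of item sizes.

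## 1 Introduction

A Bayesian nonparametric mixture has density

$$f(y)=\sum_{j\ge1}w_j\,\kappa(y;x_j),\tag{1}$$

where the atoms $x_j$ are independent draws from a base measure $\nu_0$ and are independent of the weights. The Dirichlet process spends one random variable on each weight. Fuentes-García et al. [2010] proposed to let a single parameter $\theta$ determine them all, through

$$w_j(\theta)=\sum_{r\ge j}\frac{\pi(r;\theta)}{r},\tag{2}$$

where $\pi(\cdot;\theta)$ is a distribution on the positive integers. These weights are ordered, which reduces label switching [Mena and Walker, 2015].

De Blasi et al. [2020] studied (2) for shifted negative binomial and Poisson distributions. In their simulations with many components, suitable members of these families gave a Gibbs sampler that converged faster than a slice sampler for the Dirichlet process. They related the gain to the identifiability of ordered weights and to a slower decay. De Blasi et al. [2022] refined the asymptotics of the prior number of clusters. Hatjispyros et al. [2023] and Mena et al. [2026] constructed further families.

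We ask how far this computational gain can be taken, by a better sampler or by a better choice of $\pi$. The obstacle is the following. If the data fall into well separated groups, each occupied atom serves one group, and the weights serving a group must add up to its proportion. Under the Dirichlet process the weights adjust to these proportions. Under (2) they are prescribed once $\theta$ is given, so the posterior has to solve a bin packing problem.

Turning this observation into a lower bound raises two difficulties. First, the item sizes belong to the model and cannot be designed by the reduction. Second, $\theta$ is random, and the posterior could avoid a difficult packing by moving to finer weights. We resolve the first for arbitrary polynomially separated sizes. We resolve the second by a rigidity property of the negative binomial and Poisson weights and, for general families, by a covering argument.

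The closest hardness results we know of are those of Sontag and Roy [2011] for latent Dirichlet allocation and of Tosh and Dasgupta [2019]. The latter transfer hardness from maximum likelihood to posterior sampling, including for Gaussian mixtures, on adversarial data sets whose dimension is part of the input. Our data are univariate, independent and identically distributed (iid), and can be clustered by sorting. The difficulty comes from the prior on the weights.

On the combinatorial side, bin packing is polynomial for a fixed number of distinct sizes [Goemans and Rothvoss, 2020]. Related numerical matching problems are strongly NP-hard for distinct sizes chosen by the reduction [Hulett et al., 2008], and when two of the three lists consist of consecutive integers [Yu et al., 2004]. Lemma 1 below allows any prescribed set of integers of polynomial size.

Section 2 states the results. Section 3 converts graphs into mixture densities. Section 4 treats the negative binomial and Poisson weights, and Section 5 treats general families. Section 6 contains concluding remarks, and the packing construction is given in the Appendix.

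## 2 Weight structures and main results

### 2.1 Models and computational tasks

Let $\theta$ have prior $\phi$. Given $\theta$, the membership variables $d_1,\dots,d_n$ are iid with distribution $w(\theta)$. The atoms are $x_j=(\xi_j,\sigma_j^2)$, and $y_i\sim\mathcal N(\xi_{d_i},\sigma^2_{d_i})$ independently given the atoms and the memberships. We consider two base measures.

- In the *location model*, $\sigma_j=1$ and $\xi_j\sim\mathcal N(0,\tau^2)$.
- In the *location–scale model*, $\sigma_j^{-2}$ has a fixed gamma distribution and $\xi_j\mid\sigma_j\sim\mathcal N(0,\tau^2\sigma_j^2)$. This is the normal–gamma specification of De Blasi et al. [2020, Section 5.1].

The ties among the $d_i$ define a partition $\rho_n$ with $K_n$ blocks. We write $\mathrm P$ for the joint law under the model and $M_n(y)$ for the marginal likelihood. The empirical weights are $\hat w_j=\#\{i:d_i=j\}/n$, and atom $j$ is *occupied* if $\hat w_j>0$. The supremum norm is $\|\cdot\|$.

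The data are iid from a density $f_0$, with joint density $f_0^n$, law $\mathrm P_0$ and expectation $\mathrm E_0$. Let $\mathcal F_n(\gamma,D)$ be the class of mixtures $f_0=\sum_g a_g\mathcal N(\mu_g,1)$ with at most $n^\gamma$ components, whose means lie in $[0,n^5]$ at mutual distance at least $D$.

An *algorithm* is randomized, runs in time polynomial in $n$, and receives the data rounded to multiples of $2^{-n}$. For data of polynomial size, rounding changes the log marginal likelihood of each block by at most $n^{O(1)}2^{-n}$, so it is immaterial. Both of the following requirements are imposed uniformly over $f_0$ in the class and over all large $n$.

- An algorithm *samples the partition* if the $\mathrm P_0$-expected total variation distance between its output and the posterior of $\rho_n$ is bounded away from one.
- An algorithm *approximates* a quantity if it attains the stated accuracy with probability at least $2/3$.

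We assume NP ≠ RP. This is equivalent to saying that no bounded-error randomized polynomial-time algorithm solves an NP-complete problem [Ko, 1982].

### 2.2 Lower bounds

The negative binomial and Poisson weights are given by (2) with

$$\pi(r;p)=\binom{r+s-2}{r-1}p^s(1-p)^{r-1},\qquad \pi(r;\lambda)=\frac{\lambda^{r-1}e^{-\lambda}}{(r-1)!}.$$

Here $s>0$ is a fixed rational number, $p$ has a fixed beta prior, and $\lambda$ has a fixed gamma prior. The case $s=2$ is the geometric process.

**Theorem 1.** *Assume NP ≠ RP. Take negative binomial or Poisson weights, and fix $\gamma>0$. There are constants $c>0$ and $B_0$ such that, for every integer $B\ge B_0$ and $\tau=n^B$, the following hold on $\mathcal F_n(\gamma,n^4)$.*

*(a) No algorithm samples the partition, in either the location or the location–scale model.*

*(b) In the location model, no algorithm approximates $\mathrm E(K_n\mid y)$ within a factor $1+c$.*

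In particular, no Markov chain with polynomial-time initialization and transitions converges in polynomially many steps throughout this class. The same data present no difficulty for the Dirichlet process.

**Proposition 1.** *In the location model, take Dirichlet process weights with fixed total mass $\alpha$, and let $\tau=n^B$ with fixed $B\ge\alpha+14$. Uniformly over $\mathcal F_n(\gamma,n^4)$, the posterior probability of the partition into true components tends to one in $\mathrm P_0$-probability.*

Thus, under the Dirichlet process, sorting the data and cutting at the large gaps is an asymptotically exact sampler.

Next consider an arbitrary family $\mathcal W=\{w(\theta)\}$ of probability sequences, not necessarily decreasing. Suppose that for some integer $C\ge1$ the following hold.

**(A1) Finite dimension.** For each integer $J\ge2$, the set $\mathcal W$ is covered by $J^C$ balls of $\|\cdot\|$-radius $1/J$ with centres in $\mathcal W$.

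**(A2) Separated weights.** For each large $N$, some $w^N\in\mathcal W$ has $N$ entries that are at least $N^{-C}$ and at mutual distance at least $N^{-C}$.

**(A3) Regularity.** For these $N$ and all integers $J\ge2$,

$$\sum_{j>J}w_j^N\le N^CJ^{-1/C},\qquad \phi\{\theta:\|w(\theta)-w^N\|\le1/J\}\ge e^{-(NJ)^C},$$

and $w_j^N$ can be computed within $1/J$ in time polynomial in $N$, $j$ and $J$.

**Theorem 2.** *Assume NP ≠ RP and (A1)–(A3). Take the location model with a fixed rational $\tau>0$, and fix $\gamma>0$. On $\mathcal F_n(\gamma,n^{1/8})$, no algorithm samples the partition, and no algorithm approximates $\log M_n(y)$ within an additive error $n^{1-\gamma}$.*

Condition (A2) is a quantitative form of strict ordering: a sample of polynomial size can tell $N$ labels apart by their weights. The conditions also allow slow decay. For instance, the fixed sequence $w_j\propto j^{-2}$ satisfies all three.

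### 2.3 Properties of the negative binomial and Poisson weights

Under (2), the gaps are $\zeta_j=w_j-w_{j+1}=\pi(j;\theta)/j$. Also,

$$\frac{w_{j+1}}{w_j}\le\sup_{r\ge j}\frac{\zeta_{r+1}}{\zeta_r},\qquad \|w(\theta)-w(\theta')\|\le\|\pi(\cdot;\theta)-\pi(\cdot;\theta')\|_1 .$$

**Negative binomial case.** Let $w^N$ correspond to $p=1/N$, and put $L_0=\lfloor N\log N\rfloor$. Since $\pi(j;p)\asymp j^{s-1}p^s(1-p)^{j-1}$, the first $L_0$ gaps are at least $N^{-s-4}$ for large $N$. For the same reason, $w_1^N\le N^{-1/2}+O(N^{-s/2})$. For every $p$,

$$\frac{\zeta_{j+1}}{\zeta_j}=(1-p)\frac{j+s-1}{j+1}.\tag{3}$$

The Fisher information for $p$ is $s/\{p^2(1-p)\}$. Hence $\|w(p)-w^N\|=O(N|p-1/N|)$ when $|p-1/N|\le1/(2N)$.

**Poisson case.** Let $w^N$ correspond to $\lambda=N^2$, and put $L_0=N^2+N$. By Stirling's formula, $\zeta_j\ge N^{-4}$ for $N^2<j\le L_0$ and large $N$. For every $\lambda$ we have $\zeta_{j+1}/\zeta_j=\lambda/(j+1)$ and $w_j(\lambda)=\Pr\{\mathrm{Poi}(\lambda)\ge j\}/\lambda$. Moreover, $\|w(\lambda)-w^N\|\le2|\lambda-N^2|$.

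In both cases, for a suitable $C$, condition (A2) holds with indices at most $L_0$, and

$$\begin{gathered}N^{-C}\le w^N_{L_0}\le w_1^N\le N^{-1/C},\qquad w^N_{j+1}\le\Big(1-\frac1{2N}\Big)w^N_j\quad(j\ge L_0),\\ \phi\{\|w(\theta)-w^N\|\le1/J\}\ge e^{-O(L_0)}/J .\end{gathered}\tag{4}$$

Markov's inequality gives $\sum_{j>J}w_j^N\le \sum_{r>J}\pi(r)\le N^3/J$. Truncating (2) at $r=J$ causes an error of at most $1/J$. So (A3) holds.

Finally, $\sum_{l\le j}w_l(\theta)=\sum_r\pi(r;\theta)\min(1,j/r)$ is monotone in $\theta$. The vector of the first $J$ partial sums, rounded down to multiples of $1/(2J)$, therefore takes at most $2J^2+1$ values. Since $w_j\le1/J$ for $j>J$, this gives (A1). Theorem 2 thus covers both families.

## 3 From packing problems to mixture densities

Call a graph *subdivided* if it is obtained from a given graph of maximum degree at most three by replacing every edge with a path of three edges. This operation raises the independence number by the number of original edges [Poljak, 1974]. The independent set problem is NP-complete for maximum degree three [Garey et al., 1976], and hence for subdivided graphs.

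An *instance* is a subdivided graph $H$, with $|H|$ vertices, together with an integer $1\le m<|H|$. It is *positive* if $H$ has an independent set of size $m$, and *negative* otherwise.

**Lemma 1.** *For every integer $C_1\ge1$ there are an integer $h_0$, a constant $c_0>0$ and a randomized procedure, running in time $N^{O(1)}$, with the following properties. Its input is a set $S$ of $N$ integers in $[1,N^{C_1}]$ at mutual distance at least $\Delta>0$, and a subdivided graph with $|H|\le N^{c_0}$. With probability $1-o(1)$, uniformly in the input, it returns an integer $b$ and sets $e_u\subset S$, $u\in H$, with union $G$, such that:*

*(P1) each $e_u$ has sum $b$ and has an element that belongs to no other $e_{u'}$;*

*(P2) for $u\ne u'$, the sets $e_u$ and $e_{u'}$ intersect if and only if $u$ and $u'$ are adjacent;*

*(P3) every subset of $G$ whose sum differs from $b$ by less than $\Delta/2$ is one of the $e_u$.*

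*Moreover, for fixed $l$ and large $N$, any given set of $h_0l$ elements is contained in $G$ with probability at most $N^{-l/5}$.*

The proof is in the Appendix. Given an instance, we take $N=\lceil|H|^{1/c_0}\rceil$, and all limits are as $N\to\infty$.

Put $\delta=N^{-C}$. For integers $Q\ge 8/\delta$ and $J$ of polynomial size, to be specified, compute integers $z_1,\dots,z_J\ge0$ with

$$Qw_j^N-4\le z_j\le(Qw_j^N-1)_+ .$$

Set $Z=\sum_{j\le J}z_j$ and $v_j=z_j/Z$, with $v_j=0$ for $j>J$. We call $j$ an *item* of size $v_j$. If $Z\ge(1-t)Q$, then

$$\|v-w^N\|_1\le2t,\qquad w_j(\theta)\ge(1-t)v_j\ \text{ for all } j \text{ whenever }\|w(\theta)-w^N\|\le1/Q.\tag{5}$$

Let $S$ be the set of $N$ indices in (A2), all of which will be at most $J$. Their sizes are at least $\delta/2$ and at mutual distance at least $\delta/2$. Apply Lemma 1 to $(z_j)_{j\in S}$ with $\Delta=Q\delta/2$, identifying indices with values, and work on the event that it succeeds. By (P3),

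$$\text{a subset of $G$ whose total size differs from $b/Z$ by less than $\delta/4$ is one of the $e_u$.}\tag{6}$$

The density $f_0$ has three kinds of components:

- $m$ *targets*, each of mass $b/Z$;
- a *remainder*, of mass $\sum_{j\in G}v_j-mb/Z$;
- for each $j\le J$ outside $G$, a *singleton* of mass $v_j$.

In a positive instance the items can be packed exactly into the components. The sets $e_u$ of an independent set fill the targets, the rest of $G$ fills the remainder, and every other item fills its own singleton. By (P1), the remainder then receives at least one item. So if its mass is less than $\min_{j\in G}v_j$, we declare the instance negative and stop.

The means will be integers and $n$ will be a power of $N$. Rounded data can therefore be simulated in polynomial time with negligible error.

We use two inequalities for the posterior. For the first, suppose that the indices $j\le J$ are assigned to components $g(j)$ in such a way that

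$$\sum_{j:g(j)=g}w_j(\theta)\ge(1-t)a_g\qquad\text{for all $g$ and all }\theta\in\Theta_0 .$$

Let $X_g$ be the set of atoms with $|\xi-\mu_g|\le n^{-12}$ and $|\sigma^{-2}-1|\le n^{-12}$. On $[-n^5,n^5]$, the log density of such an atom differs from that of $\mathcal N(\mu_g,1)$ by $O(n^{-2})$. Restricting the prior to $\theta\in\Theta_0$ and $x_j\in X_{g(j)}$ gives

$$\frac{M_n(y)}{f_0^n(y)}\ge\frac12(1-t)^n\,\phi(\Theta_0)\prod_{j\le J}\nu_0(X_{g(j)}),\qquad y\in[-n^5,n^5]^n.\tag{7}$$

The second is the change of measure commonly used for lower bounds on contraction rates [e.g., Castillo, 2008]. If $M_n\ge e^{-\Gamma}f_0^n$ on a set $\mathcal Y$ of samples, then for every event $\mathcal E$ of the model,

$$\mathrm E_0\big[\mathbf 1_{\mathcal Y}\,\mathrm P(\mathcal E\mid y)\big]\le e^{\Gamma}\int_{\mathcal Y}\mathrm P(\mathcal E\mid y)M_n(y)\,dy=e^{\Gamma}\,\mathrm P(\mathcal Y\cap\mathcal E).\tag{8}$$

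Finally, let $\mathcal E_0=\{\|\hat w-w(\theta)\|>\varepsilon\}$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], applied to $d_1,\dots,d_n$ given $\theta$, yields

$$\mathrm P(\mathcal E_0)\le2e^{-n\varepsilon^2/2}.\tag{9}$$

## 4 Lower bound for negative binomial and Poisson weights

### 4.1 The data generating density

Let $\varepsilon=\delta^2N^{-20}$ and $n=N^A$. The auxiliary powers of $N$ in this section, such as $1/\varepsilon$, have exponents that do not depend on $A$. We choose the integer $A$ so large that each of them is at most $n^{\min(\gamma,1/20)}$. Put $c=1/\{200(A+1)\}$.

In the construction of Section 3, take $Q=n$ and $J=L$, where $L$ is the largest integer such that $z_1,\dots,z_L\ge20\log n$. By (4),

$$L_0\le L\le L_0+2N\log n\le(2A+2)L_0,\qquad \sum_{j>L}w_j^N\le2Nw^N_{L+1}=O(L/n).$$

Thus (5) holds with $t=O(L/n)$. The number $k$ of components satisfies $L-N\le k\le L\le N^3$, and $N=o(L)$. Place the means at $\mu_g=gn^4$, for $g=1,\dots,k$.

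*Group* $g$ consists of the observations within distance $n$ of $\mu_g$, and $\hat a_g$ denotes its proportion. Let $\mathcal Y$ be the event that every observation is in a group, every group has at least $\log n$ members, and $|\hat a_g-a_g|\le n^{-1/5}$ for all $g$. Since $na_g\ge20\log n$, Chernoff bounds give $\mathrm P_0(\mathcal Y)\to1$.

The *home* of atom $j$ is the component whose mean is nearest to $\xi_j$. An observation is a *stray* if it lies in a group other than the home of its atom. Let $\mathcal E_1$ be the event that there are more than $L\sqrt{\log n}$ strays.

A stray is at distance at least $n^4/3$ from the mean of its atom. At distance $z$ from its mean, a normal density of any variance is at most $1/(4z)$. So, given the atoms and the memberships, the observations are strays independently, each with probability at most $n^{-2}$. It follows that

$$\mathrm P(\mathcal E_1)\le n^{-L\sqrt{\log n}},\qquad\text{and}\qquad \mathrm P(\mathcal E_1)\le e^{-n}\ \text{ in the location model,}\tag{10}$$

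where the second bound uses the normal tail.

Given the memberships, the first observations of the blocks are independent, and each has density $O(1/\tau)$. Hence, for $\tau\ge n^6$,

$$\mathrm P(\mathcal Y,\ K_n\ge l)\le(n^6/\tau)^l.\tag{11}$$

### 4.2 Few clusters determine a packing

**Lemma 2.** *For large $N$, on the event $\mathcal Y\cap\mathcal E_0^c\cap\mathcal E_1^c\cap\{K_n\le(1+4c)L\}$, an independent set of size $m$ can be computed from $(y,\rho_n)$ in polynomial time.*

*Proof.* If a component is home to no occupied atom, its group consists of strays. There are at most $L/\sqrt{\log n}$ such components. So $L-o(L)$ components are home to at least one occupied atom, and at least $2L-o(L)-K_n$ are home to exactly one. In particular, at least $(1-5c)L$ singletons are home to exactly one.

Match the item $j$ of each such singleton with its atom $j'$. The group and the block differ only by strays, so

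$$|w_{j'}(\theta)-w_j^N|\le2\varepsilon .$$

At most $5cL$ items are unmatched. Every index $j'$ with $w_{j'}(\theta)>\varepsilon$ is occupied, so at most $9cL$ such indices are unmatched. The total is at most $14cL\le0.14L_0$. We show that this forces

$$\|w(\theta)-w^N\|=O(\delta N^{-16}).\tag{12}$$

**Negative binomial case.** Form $\lfloor L_0/4\rfloor$ disjoint quadruples of consecutive items among the first $L_0$. The first $L_0$ gaps of $w^N$ are at least $\delta>4\varepsilon$, so the matching preserves the order of these items. For the same reason, a matched index lying between two partners of a quadruple is itself a partner of that quadruple.

Each unmatched item or index therefore spoils at most one quadruple. Some quadruple $j,\dots,j+3$ is thus matched to consecutive indices $j',\dots,j'+3$. Taking differences,

$$\zeta_{j'+i}(p)=\zeta_{j+i}(1/N)\{1+O(\varepsilon/\delta)\},\qquad i=0,1,2.$$

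By (3), the quantity

$$\chi(j)=\frac{\zeta_j\zeta_{j+2}}{\zeta_{j+1}^2}=1+\frac{2-s}{(j+2)(j+s-1)}$$

does not depend on $p$. Hence $\chi(j')-\chi(j)=O(\varepsilon/\delta)$.

If $s\ne2$, then $\chi$ is strictly monotone with increments of order $j^{-3}$, which exceed $N^{-4}$ here. So $j'=j$. If $s=2$, the ratio (3) does not depend on $j$. In either case (3) gives $|p-1/N|=O(\varepsilon/\delta)$, and (12) follows from Section 2.3.

**Poisson case.** Here $L\sim N^2$. The first $0.9N^2$ entries of $w^N$ equal $N^{-2}$ up to an exponentially small error. So at least $0.8N^2$ indices $j'$ satisfy

$$|w_{j'}(\lambda)-N^{-2}|\le3\varepsilon.$$

Since $w_{j'}(\lambda)\le1/\lambda$, we have $\lambda\le1.01N^2$. The Poisson upper tail then shows that none of these indices exceeds $1.1N^2$. One of them is at least $0.8N^2$, so the same tail bound gives $\lambda\ge0.7N^2$.

The smallest of these indices is at most $0.3N^2+1$. At that index, $w_{j'}(\lambda)$ equals $1/\lambda$ up to an exponentially small error. Thus $|\lambda-N^2|=O(\varepsilon N^4)$, which gives (12).

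**Recovering the packing.** Let $\hat w^\downarrow$ list the block proportions in decreasing order. Since $w^N$ is decreasing, $\|\hat w^\downarrow-w^N\|\le\|\hat w-w^N\|$. By (5) and (12),

$$\|\hat w^\downarrow-v\|_1=2\sum_{j\le L}(v_j-\hat w_j^\downarrow)_+=o(\delta).$$

Put item $j$ in the component whose group contains the most members of the $j$th largest block, or anywhere if there is no such block. Let $\ell_g$ be the total size placed in component $g$. In each block, the number of members outside the chosen group is at most the number of strays. Therefore

$$\sum_g|\ell_g-a_g|\le\|\hat w^\downarrow-v\|_1+\frac{2L\sqrt{\log n}}{n}+kn^{-1/5}=o(\delta).$$

Now treat the singletons in turn. If the item of a singleton lies in another component, exchange it with the entire content of the singleton. If it is already in place, move any other items there to the remainder.

Each step removes the error of that singleton and changes the load of one other component by the same amount. The total error does not increase, and singletons already treated are unaffected. At the end the targets hold disjoint subsets of $G$, each with error $o(\delta)$. By (6) and (P2), they give an independent set of size $m$. ∎

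### 4.3 Proof of Theorem 1

Suppose the instance is positive. For $B\ge6$ we have $\nu_0(X_g)\ge n^{-25}/\tau$ in both models. Apply (7) to the exact packing, using (4) and (5). This gives

$$M_n\ge n^{-(B+26)L}f_0^n\quad\text{on }\mathcal Y.$$

Choose $B_0$ so that $(B-6)(1+c)\ge B+27$ for $B\ge B_0$. By (8)–(11), with $\mathrm P_0$-probability tending to one,

$$\mathrm P\big(\mathcal E_0\cup\mathcal E_1\cup\{K_n>(1+c)L\}\mid y\big)\le1/n.\tag{13}$$

By Lemma 2, a posterior partition yields an independent set of size $m$ with probability tending to one. The output of an algorithm that samples the partition would do so with probability bounded away from zero. Independent sets can be verified, so repetition would solve an NP-complete problem. This proves (a).

For (b), note that (13) gives $\mathrm E(K_n\mid y)\le(1+c)L+1$ in a positive instance. For negative instances we need a crude lower bound on $M_n$.

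Put $t'=\varepsilon^3$. By (4) and (A3), there are powers $N'$ and $J'$ of $N$ such that

$$w_1^{N'}\le \frac{t'}{4N^3},\qquad \sum_{j>J'}w_j^{N'}\le \frac{t'}4.$$

Fill the components in turn with successive entries of $w^{N'}$, moving on when component $g$ has load at least $(1-t'/2)a_g$. This uses mass at most $1-t'/4$, so the first $J'$ entries suffice. Assign any of them that are left arbitrarily.

Since $a_g\ge1/n$, every load remains at least $(1-t')a_g$ when $\|w(\theta)-w^{N'}\|\le n^{-2}$. By (4) and (7), on $\mathcal Y$,

$$\log(f_0^n/M_n)\le O(t'n+J'\log n+N'^2)=o(n\varepsilon^2).$$

In the location model, (8)–(10) now show that the posterior probability of $\mathcal E_0\cup\mathcal E_1$ tends to zero. In a negative instance the event of Lemma 2 is empty. Hence

$$\mathrm E(K_n\mid y)\ge(1+4c-o(1))L$$

with probability tending to one. Since $(1+c)^3<1+4c$, an approximation within a factor $1+c$ would distinguish positive from negative instances. ∎

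### 4.4 Proof of Proposition 1

Condition on the true component labels, and restrict to the event that every observation is within $\log n$ of its true mean. Consider a block $U$ with mean $\bar y_U$ and centred sum of squares $S_U$. Its marginal likelihood is

$$(2\pi)^{-|U|/2}(1+|U|\tau^2)^{-1/2}\exp\Big\{-\frac{S_U}2-\frac{|U|\bar y_U^2}{2(1+|U|\tau^2)}\Big\}.$$

This is at most one, and it is at most $e^{-n^8/8}$ if $U$ meets two components. If $U$ comes from a single component, it is at least a constant times $(n\tau^2)^{-1/2}$ times the true likelihood of $U$. The true partition thus has unnormalized posterior weight at least $e^{-n^2}$, and partitions that mix components are negligible.

The prior probability of a partition is proportional to $\prod_U\alpha(|U|-1)!$. Given that no components are mixed, the observations of each component are therefore partitioned according to the Dirichlet process posterior based on those observations alone.

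For such a subsample, a single block has prior probability at least $(en)^{-\alpha}$. So (8) applies with $e^\Gamma=O(n^{\alpha+1/2}\tau)$. By the argument for (11), the expected posterior probability of two or more blocks is at most $e^\Gamma(n^6/\tau)^2$. Summing over at most $n$ observed components gives $O(n^{\alpha+13.5-B})\to0$. ∎

## 5 Lower bound for general weight structures

We now prove Theorem 2. A general family has no analogue of (3). Instead, we place the components so that the base measure controls their numbers of atoms exactly. We then use the randomness of $G$ to show that no member of $\mathcal W$ is tailored to the instance.

### 5.1 The data generating density

We may assume $\gamma\le1/10$. Set

$$\varepsilon=\delta^2N^{-3},\quad L=(N^C/\varepsilon)^C,\quad t=\frac{\varepsilon^2}{LN^4},\quad J=(2N^C/t)^C,\quad Q=8J/t .$$

Take $n=N^A$, with $A$ so large that $(NQ)^C\le n^{\gamma/2}$. By (A3), $w^N$ has mass at most $\varepsilon$ beyond $L$ and at most $t/2$ beyond $J$. Hence $S\subset\{1,\dots,L\}$, $Z\ge(1-t)Q$, and (5) holds.

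We modify the construction of Section 3 in one respect. The singletons with $j>L$ or $v_j<\varepsilon/L$ are pooled into a component $0$, of mass $a_0\le3\varepsilon$. Let $k_1\le L$ be the number of singletons that remain, and number the components other than the pool as $1,\dots,k$.

Put $D=\lceil n^{1/8}\rceil$ and $R=\lfloor\sqrt{Ntn}\rfloor$. Define $\mu_0=0$ and

$$\mu_g=\begin{cases}R+3Dg&\text{for the targets and the remainder,}\\ NR+3Dg&\text{for the singletons.}\end{cases}$$

These means are at mutual distance at least $3D$. With

$$\Lambda=R^2/(2\tau^2),\qquad \Gamma=(k_1N^2+|G|)\Lambda,$$

we have $n^{1-\gamma}=o(\Lambda)$, $tn=o(\Lambda)$ and $\Gamma+\Lambda=o(n\varepsilon^2)$.

Group $g$ now consists of the observations within $D/2$ of $\mu_g$. Let $\mathcal Y$ be the event that every observation is in a group and $|\hat a_g-a_g|\le n^{-1/5}$ for all $g$. Again $\mathrm P_0(\mathcal Y)\to1$.

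Up to an error $O(kD\sqrt n)$, the value of $-\log\nu_0(X_g)$ is $0$ for the pool, $\Lambda$ for a target or the remainder, and $N^2\Lambda$ for a singleton. Over $J$ items these errors add up to $O(n^{3/4})=o(\Lambda)$. In a positive instance, (7) and (A3) therefore give

$$M_n\ge e^{-\Gamma-o(\Lambda)}f_0^n\quad\text{on }\mathcal Y.\tag{14}$$

Let $I_g=[\mu_g-D,\mu_g+D]$. An atom has *cost* $\Lambda$ if it lies in the interval of a target or of the remainder. It has cost $N^2\Lambda$ if it lies in the interval of a singleton, and cost zero otherwise. Let $\mathcal E_2$ be the event that the occupied atoms have total cost at least $\Gamma+\Lambda$.

The two positive costs have prior probabilities at most $e^{-\Lambda}$ and $e^{-N^2\Lambda}$. So the moment generating function of one cost, at the point $1-(\log n)/\Lambda$, is at most $1+2/n$. Given the memberships, at most $n$ independent atoms are occupied. Markov's inequality gives

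$$\mathrm P(\mathcal E_2)\le \exp\{2-\Gamma-\Lambda+(k_1N^2+|G|+1)\log n\}.$$

In this section, observation $i$ is a *stray* if $|y_i-\xi_{d_i}|>D/2$, and $\mathcal E_1$ is the event that there are more than $n^{4/5}$ strays. Then $\mathrm P(\mathcal E_1)\le(2ne^{-D^2/8})^{n^{4/5}}\le e^{-n}$. With $\mathcal E=\mathcal E_0\cup\mathcal E_1\cup\mathcal E_2$, we obtain

$$\mathrm P(\mathcal E)\le e^{-\Gamma-\Lambda+o(\Lambda)}.\tag{15}$$

### 5.2 Excluding other weight sequences

Put $\eta=\delta N^{-2}$. For $j\in S$ and a probability sequence $w$, define

$$\psi_j(x)=(1-|x-v_j|/\eta)_+,\qquad \Psi_j(w)=\sum_l\psi_j(w_l).$$

Thus $\Psi_j(w)$ is a smoothed count of the weights close to $v_j$. The functions $\psi_j$ have disjoint supports and vanish below $\delta/4$. A probability sequence has at most $4/\delta$ entries above that level, so

$$|\Psi_j(w)-\Psi_j(w')|\le\frac{8\|w-w'\|}{\delta\eta}.\tag{16}$$

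By (A1), $\mathcal W$ has an $\varepsilon$-net with at most $\varepsilon^{-C}$ points. For each net point $w'$, let

$$T(w')=\{j\in S:\Psi_j(w')\le\Psi_j(v)-1/2\}.$$

These sets do not depend on $G$. Choose a constant integer $l$ with $\varepsilon^{-C}N^{-l/5}\to0$, and put $m_0=h_0l$. The last assertion of Lemma 1 and a union bound show that, with probability $1-o(1)$,

$$T(w')\subset G\ \text{ implies }\ |T(w')|<m_0,\quad\text{for every net point }w'.\tag{17}$$

**Lemma 3.** *Suppose that (17) holds and $N$ is large. On $\mathcal Y\cap\mathcal E^c$, an independent set of size $m-m_0$ can be computed from $(y,\rho_n)$ in polynomial time.*

*Proof.* An observation that is not a stray belongs to group $g$ if and only if its atom lies in $I_g$. Therefore

$$\Big|\sum_{l:\xi_l\in I_g}\hat w_l-a_g\Big|\le2n^{-1/5}.\tag{18}$$

Each singleton has mass at least $\varepsilon/L>2n^{-1/5}$, so its interval contains an occupied atom. The total cost is a multiple of $\Lambda$ and hence is at most $\Gamma$. As $|G|<N^2$, each singleton interval contains exactly one occupied atom. The set $V$ of occupied atoms in the intervals of the targets and the remainder then satisfies $|V|\le|G|$. All other atoms together have empirical weight at most $4\varepsilon<\delta/4$.

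Choose a net point $w'$ within $\varepsilon$ of $w(\theta)$, so that $\|w'-\hat w\|\le2\varepsilon$. By (16), replacing $\hat w$ with $w'$ changes $\Psi_j$ by at most $16/N$. By (18), the singletons contribute equally to $\Psi_j(\hat w)$ and $\Psi_j(v)$, up to an error $2Ln^{-1/5}/\eta=o(1)$. Consequently, uniformly in $j\in S$,

$$\Psi_j(w')=\Psi_j(v)-\mathbf 1(j\in G)+\sum_{l\in V}\psi_j(\hat w_l)+o(1).$$

This identity shows that $T(w')\subset G$, so $|T(w')|<m_0$. It also shows that each $j\in G\setminus T(w')$ can be matched to an atom $l\in V$ with $|\hat w_l-v_j|<\eta$. Distinct items have distinct partners. Since $|V|\le|G|$, fewer than $m_0$ atoms of $V$ are unmatched.

At least $m-m_0$ targets therefore have only matched atoms. For such a target, the matched items have total size within $N\eta+2n^{-1/5}<\delta/4$ of $b/Z$. By (6) they form a set $e_u$, and these sets are disjoint.

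To find them, list for each target $g$ the items $j\in G$ for which some block has $n(v_j\pm2\eta)$ members in group $g$. There are at most $n^{4/5}$ strays, so for a target with only matched atoms this list is exactly its set of matched items. Now try all ways of discarding $m_0$ targets. This takes polynomial time because $m_0$ is constant. ∎

### 5.3 Proof of Theorem 2

Given an instance $(H',m')$, let $H$ consist of $m_0+1$ disjoint copies of $H'$, and let $m=(m_0+1)m'$. If $(H',m')$ is positive, so is $(H,m)$. Otherwise $H$ has no independent set of size $m-m_0$.

In the positive case, (8), (14) and (15) give

$$\mathrm E_0[\mathbf 1_{\mathcal Y}\mathrm P(\mathcal E\mid y)]\le e^{-\Lambda+o(\Lambda)}.$$

By Lemma 3, an algorithm that samples the partition would produce an independent set of size $m-m_0$ with probability bounded away from zero. This proves the first assertion.

In the negative case, Lemma 3 shows that $\mathcal Y\subset\mathcal E$. Hence

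$$\mathrm E_0[\mathbf 1_{\mathcal Y}M_n/f_0^n]=\mathrm P(\mathcal Y)\le e^{-\Gamma-\Lambda+o(\Lambda)}.$$

By Markov's inequality, $\log(M_n/f_0^n)\le-\Gamma-3\Lambda/4$ with probability tending to one. In the positive case, (14) gives $\log(M_n/f_0^n)\ge-\Gamma-o(\Lambda)$ on $\mathcal Y$.

The reduction knows $f_0$, $\Gamma$ and $\Lambda$, and $n^{1-\gamma}=o(\Lambda)$. An approximation of $\log M_n$ within $n^{1-\gamma}$ would therefore decide the instance. ∎

## 6 Concluding remarks

Reducing the weights to a few parameters simplifies each step of a sampler, but it can make the posterior as a whole intractable. Unless NP = RP, no sampler repairs this for the negative binomial or Poisson weights in the setting of Theorem 1. In the setting of Theorem 2, no choice of $\pi$ satisfying (A1)–(A3) repairs it either. Among regular families, a polynomial-time guarantee requires giving up finite dimension, as the Dirichlet process does, or giving up separated weights, as a mixture with equal weights does.

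The results are asymptotic and concern the worst case over $f_0$, and the polynomial exponents in the reductions are very large. They do not contradict the simulations of De Blasi et al. [2020], nor do they make density estimation at a fixed accuracy difficult. In Theorem 1 the data lie in the central part of a vague base measure, whereas in Theorem 2 they lie far in the tail of a fixed one. We have not determined whether hardness persists for a fixed base measure and true means in a bounded interval.

## A Proof of Lemma 1

The notation of this appendix is local. Put

$$M=\lfloor\sqrt N\rfloor,\quad \omega=M^{1/100},\quad i_0=300C_1+3,\quad h_0=4^{i_0},\quad c_0=1/(10h_0).$$

Every search below is over tuples of bounded length and so takes polynomial time. The choice of $h$ uses a pigeonhole argument over scales that is standard in additive combinatorics. The choice of $U$ is an instance of dependent random choice [Fox and Sudakov, 2011].

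### A.1 A popular sum

In increasing order, $S$ contains $M$ disjoint runs of $M$ consecutive elements. The product of their ratios of maximum to minimum is at most $N^{C_1}$. So some run $S'$, with extremes $s_-$ and $s_+$, satisfies

$$\Delta\le h_0(s_+-s_-)\le s_-/2.\tag{19}$$

Let $Z_l$ be the sum of $l$ independent uniform elements of $S'$, and let $q_l=\max_x\Pr(Z_l=x)$. The sequence $q_l$ is nonincreasing, and $q_l\ge1/(lM^{3C_1})$. For some $h=4^i$ with $3\le i\le i_0$,

$$q_{h/4}\le\omega q_h,\tag{20}$$

since otherwise $q_{h_0}<M^{-3C_1-1/100}$. Choose $b$ with $\Pr(Z_h=b)=q_h$. As $hs_-\le b\le hs_+$, (19) shows that a subset of $S'$ whose sum differs from $b$ by less than $\Delta/2$ has exactly $h$ elements.

For $l\le5$, define

$$\varrho(x_1,\dots,x_l)=\Pr(Z_{h-l}=b-x_1-\dots-x_l)/q_h .$$

This is the density, with respect to the uniform distribution, of the first $l$ summands given $Z_h=b$. By (20), $\varrho\le\omega$.

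Call $x\in(S')^5$ *good* if $\varrho(x)\ge1/12$ and $\varrho(x_i)\ge1/12$ for each $i$. Under the density $\varrho$, each of these six conditions fails with probability at most $1/12$. Hence at least $M^5/(2\omega)$ tuples are good.

Let $W(x_i)=\{z\in S':\varrho(x_i,z)\ge1/24\}$. The average of $\varrho(x_i,z)$ over $z$ is $\varrho(x_i)$. So $|W(x_i)|\ge M/(24\omega)$ for each coordinate of a good tuple. Call an ordered pair $(x,x')$ of good tuples *bad* if $|W(x_i)\cap W(x_i')|<\sqrt M$ for some $i$.

For $z$ uniform on $(S')^5$, let $U$ be the set of good $x$ with $z_i\in W(x_i)$ for all $i$. Let $Y$ be the number of bad pairs in $U\times U$. With $\beta=(24\omega)^{-6}$, we have $\mathrm E|U|\ge\beta M^5$ and $\mathrm EY\le M^{10-1/2}$. Thus

$$\mathrm E\big(|U|^2-M^{1/4}Y\big)\ge M^{10}(\beta^2-M^{-1/4})\ge\beta^2M^{10}/4 .$$

We can therefore find and fix $z$ such that $|U|\ge\beta M^5/2$ and $Y\le M^{-1/4}|U|^2$.

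### A.2 The random construction

Let $H_0$ be the graph of which $H$ is the subdivision. Colour its edges greedily with five colours, so that edges sharing a vertex have different colours. We draw successive *blocks* of elements of $S'$ in three stages.

1. For each vertex $u$ of $H_0$, draw $x^u$ uniformly from $U$. This tuple is the *core* of $u$. If the ends of some edge form a bad pair, stop with $G=\emptyset$. This has probability at most $2|H|M^{-1/4}=o(1)$.

2. For each edge $uu'$ of colour $i$, draw $z^{uu'}$ uniformly from $W(x_i^u)\cap W(x_i^{u'})$. The new vertex of $H$ next to $u$ has core $(x_i^u,z^{uu'})$, and the one next to $u'$ has core $(x_i^{u'},z^{uu'})$.

3. For each vertex of $H$ with a core of length $l$, draw its *completion*. This consists of $h-l$ independent uniform elements of $S'$, conditioned so that the core and the completion have total sum $b$.

Let $e_u$ consist of the core and the completion of $u$. A *position* is a coordinate of a block. There are at most $2|H|$ blocks and at most $h_0|H|$ positions.

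Consider a block $X$ and a nonzero vector $a$ with entries in $\{-1,0,1\}$. In stage 3, suppose that $a$ is supported on at most half of the coordinates. We claim that, for every open interval $I$ of length $\Delta$,

$$\Pr(a\cdot X\in I\mid\text{earlier blocks})\le M^{-1/2}.\tag{21}$$

For independent uniform coordinates the probability is at most $1/M$, because the elements of $S'$ are at mutual distance at least $\Delta$. It remains to bound the density of the relevant coordinates with respect to the uniform distribution.

In stage 1 this density is at most $2/\beta$, and in stage 2 it is at most $\sqrt M$. In stage 3, every core has $\varrho\ge1/24$, so the conditioning event has probability at least $q_h/24$. At least $(h-5)/2\ge h/4$ coordinates lie outside the support of $a$. By (20), the coordinates in the support have density at most $24q_{h/4}/q_h\le24\omega$. This proves (21).

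The sum of a completion is determined by the earlier blocks. Passing from $a$ to $1-a$ if necessary, we see that (21) also holds in stage 3 for every nonconstant $a$ with entries in $\{0,1\}$.

Apply (21) to the last block involved in each of the following events:

- a nontrivial signed sum of at most ten distinct positions has absolute value less than $\Delta/2$;
- a set of $h$ positions that contains no entire completion has sum differing from $b$ by less than $\Delta/2$.

There are $O(|H|^{h_0})=O(N^{1/10})$ such events, so with probability $1-o(1)$ none of them occurs. All positions then hold distinct elements. This gives (P1), and it gives (P2) because the edge colouring is proper.

For (P3), let $F\subset G$ have sum differing from $b$ by less than $\Delta/2$. Then $|F|=h$, and $F$ contains the completion of some vertex $u$. The sets $F\setminus e_u$ and $e_u\setminus F$ have the same size, which is at most five, and their sums differ by less than $\Delta/2$. Both are therefore empty, so $F=e_u$.

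Finally, fix a set $T$ of $h_0l$ elements. By (21), each block meets $T$ with conditional probability at most $h_0^2lM^{-1/2}$. If $T\subset G$, then at least $l$ blocks meet $T$. For large $N$, this has probability at most

$$\big(2|H|h_0^2lM^{-1/2}\big)^l\le N^{-l/5}.\qquad∎$$
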